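# Bandit Learning in Many-to-One Matching Markets: The Optimal Dependence on Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a many-to-one matching market, $N$ agents learn their preferences over $K$ arms of limited capacity. Wang, Guo, Yin and Li gave a decentralized algorithm whose agent-pessimal regret is $O(\log^2T)$ times a factor exponential in $N^4$, and asked how regret depends on the capacities. We answer this question in the same model. Our decentralized algorithm gives an agent whose stable arm has capacity $c$ the agent-optimal regret
$$O\left(\left(\frac{(N-c)^+}{c\,\Delta^2}+\frac K\Delta\right)\log T\right)+\tilde O\left(\frac{\lceil N/c_{\min}\rceil}{\Delta^2}+\frac K\Delta\right),$$
where $\Delta$ is the preference gap and the second term does not depend on $T$. The coefficient of $\log T$ is optimal, up to a universal constant, for every capacity vector and every arm. The second term cannot be removed: in some markets with unit-capacity arms it is attained, up to logarithmic factors, by an agent whose own arm has $\Omega(N)$ seats.

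**KEYWORDS:** stable matching, bandits, capacities, regret lower bounds

## 1 INTRODUCTION

On a platform for short-term work, a worker finds out how much she likes a company by working there. If the company is fully staffed, her trial takes a position from somebody else. The cost of learning should therefore depend on how many positions each company has.

Wang et al. [15] modeled this as a bandit problem in which arm $a_j$ accepts at most $c_j$ agents per round. Their main theorem bounds the agent-pessimal regret of the decentralized MOCA-UCB algorithm. They left open whether regret depends on the total capacity $C$ and on the individual capacities. Later bounds are much smaller, but they either restrict the capacities or grow with $C$ (Table 1).

| Result | Regret of one agent | Benchmark | Scope |
|---|---|---|---|
| MOCA-UCB [15] | $O(N^5K^2\kappa^{-N^4}\log^2T/\Delta^2)$, $\kappa<1$ | pessimal | $N\le C$ |
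| ODA [8] | $O(NK\log T/\Delta^2)$ | pessimal | substitutable arms |
| AETDA [8] | $O(N\min\{N,K\}C\log T/\Delta^2)$ | optimal | $N\le C$ |
| ETDA [8] | $O(K\log T/\Delta^2)$ | optimal | $N\le Kc_{\min}$ |
| **Theorem 5.2** | $O\big((\frac{(N-c)^+}{c\Delta^2}+\frac K\Delta)\log T+F\big)$ | optimal | $N\le C$ |
| **Theorem 6.1** | $\Omega\big((\frac{(N-c)^+}{c\Delta^2}+\frac K\Delta)\log T\big)$ | both | $N\le C$ |

*Table 1: Here $c$ is the capacity of the agent's stable arm, and $F$, defined in (2), does not depend on $T$. Gap definitions vary. Ours is that of AETDA and is at least as large as those of MOCA-UCB and ETDA.*

We show that an agent's long-run regret is governed by the capacity of her own stable arm. The smallest capacity enters only through a one-time cost, and the total capacity does not enter.

For example, let one arm have a single seat and the others about $N/K$ seats each. Uniform exploration then takes order $N\log T/\Delta^2$ rounds. Our coefficient of $\log T$ is $O(K/\Delta^2)$ for all agents but one.

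Our algorithm, seat-sharing deferred acceptance (SSDA), lets the occupants of an arm take turns making room for visitors. It first finds a candidate matching at a confidence level unrelated to $T$. It then tests this candidate while almost everybody stays in place. It needs neither $T$ nor $\Delta$.

## 2 RELATED WORK

**Centralized.** Liu et al. [11] introduced stable regret, and [15] extended their algorithms to capacities. For one-to-one markets with a common ranking of agents, Xu et al. [17] describe how the exploration schedule decides which agents bear the asymptotic regret. Our seat rotation also uses this freedom.

**Decentralized.** MOCA-UCB builds on [12]. In one-to-one markets, agent-optimal regret $O(K\log T/\Delta^2)$ is due to [7, 19], and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ to [9]. Sankararaman et al. [14] proved the lower bound $\Omega(N\log T/\Delta^2+K\log T/\Delta)$, which [16] attains under a common ranking. Our Theorem 6.1 adapts their argument to capacities.

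For many-to-one markets the closest work is by Kong and Li [8], whose AETDA also has an incentive guarantee. Zhang and Fang [18] obtain logarithmic regret as well. We know of no earlier matching upper and lower bounds in the capacities.

**Borrowed ideas.** Interleaving learning with deferred acceptance comes from [8, 9], and elimination from [3]. Separating search from verification comes from [6], rapidly refined batches from [13], and signaling through actions from [1, 19]. Section 6.2 encodes a parity by straight and crossed links, a familiar device in query lower bounds [2].

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are agents $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge2$. Arm $a_j$ has a known strict ranking of the agents and a known capacity $c_j\ge1$, and $N\le C=\sum_jc_j$. Agent $p_i$ has unknown means $\mu_{i,j}\in[0,1]$ and a strict ranking consistent with them. All partners are acceptable.

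A matching is *stable* if no agent prefers an arm that has a vacancy or holds somebody it ranks below her. Let $\bar m$ and $\underline m$ be the agent-optimal and agent-pessimal stable matchings. Put
$$\mu_i^*=\mu_{i,\bar m(i)},\qquad \bar c_i=c_{\bar m(i)},\qquad \rho=\lceil N/c_{\min}\rceil,\qquad s=2\rho+1 .$$

In *deferred acceptance*, an agent who is not held proposes to an arm she has not yet tried. Each arm holds its best $c_j$ proposers and rejects the others. We use two facts.

- **(D1)** If each agent proposes in her true order, then, however the agents take turns, $p_i$ is never rejected by $\bar m(i)$ and the outcome is $\bar m$ [4, 5].
- **(D2)** Under any order of proposals, an arm that has rejected $p_i$ stays full of other agents. Hence at most $\rho-1$ arms reject her, and never all $K$.

Call an arm *high* for $p_i$ if she ranks it at least as high as $\bar m(i)$, and *low* otherwise. By (D1) and (D2), she has at most $\rho$ high arms.

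### 3.2 Online Setting

In round $t$ every agent selects an arm $m_t(i)$, and each arm accepts its best applicants up to capacity. Let $I_t(i)$ indicate acceptance. An accepted agent receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{i,m_t(i)}$. A rejected agent receives zero.

In the centralized setting a platform sees all rewards and makes all selections. In the decentralized setting, as in [15], an agent sees only her own reward and the realized matching.

The agent-optimal regret is
$$\bar R_{T,i}=T\mu_i^*-\sum_{t\le T}\mathbb E[\mu_{i,m_t(i)}I_t(i)].$$
The agent-pessimal regret $\underline R_{T,i}$ uses $\underline m$ instead, so $\underline R_{T,i}\le\bar R_{T,i}$. We bound $\bar R_{T,i}$ by the expected sum of the *losses* $(\mu_i^*-\mu_{i,m_t(i)}I_t(i))^+\in[0,1]$.

Define
$$\Delta_{i,k}=\min\{|\mu_{i,k}-\mu_{i,j}|:\ j\ne k,\ a_j\text{ or }a_k\text{ is high for }p_i\},\qquad \Delta=\min_{i,k}\Delta_{i,k}.$$
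For a low arm, $\Delta_{i,k}=\mu_i^*-\mu_{i,k}$. We assume $\Delta>0$, which allows equal means among low arms. Our bounds use
$$H_i=1+\sum_{k\text{ low for }p_i}\frac1{\Delta_{i,k}}+\frac{\mathbf 1\{\bar m(i)\text{ is full in }\bar m\}}{\bar c_i}\sum_{\ell:\bar m(\ell)\ne\bar m(i)}\frac1{\Delta_{\ell,\bar m(i)}^2}\ \le\ \frac K\Delta+\frac{(N-\bar c_i)^+}{\bar c_i\Delta^2},\tag{1}$$
$$F=\left(\frac\rho{\Delta^2}\log\log\frac{16}\Delta+\frac K\Delta\right)\log\frac{NK}\Delta.\tag{2}$$
Logarithms are natural unless marked, $T\ge2$, and all implied constants are universal.

## 4 CENTRALIZED MARKET

We first describe SSDA with a platform. It runs in epochs $r=1,2,\dots$ with parameters
$$\epsilon=2^{-r},\qquad \lambda=\lambda_r=\lceil2\log(NK)\rceil+2r,\qquad \delta_r=4NK(r+1)e^{-2\lambda_r}\le\frac{4(r+1)}{(NK)^3}e^{-4r}.$$
Each epoch starts with a *survey*, which either aborts or returns a matching. A returned matching is then checked by *audits*.

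**Algorithm 1: SSDA, epoch $r$**

1. Run the survey. If it aborts, start epoch $r+1$. Otherwise let $m$ be its output.
2. For $u=0,1,2,\dots$, run an audit with parameter $\Lambda_u=2^u\lambda$. If it fails, start epoch $r+1$. If it passes, play $m$ for $2^{\Lambda_u}$ rounds.

### 4.1 The Survey

The survey runs deferred acceptance from scratch. An agent is a *holder* while an arm holds her proposal, and a *learner* while she is sampling.

To *measure* a set of arms to radius $w$, an agent takes $\lambda/w^2$ fresh samples of each. For each such arm she overwrites her estimate $\hat\mu_j$ with their average and sets $w_j=w$. We drop the agent's index when it is fixed.

Let $U$ be the set of arms she has not proposed to. An arm $j\in U$ is *clear* if
$$\hat\mu_j-\hat\mu_k\ge2(w_j+w_k)\quad\text{for all }k\in U\setminus\{j\}.$$

**Algorithm 2: Survey, for one agent**

1. Set $U\leftarrow[K]$, $A\leftarrow[K]$ and $h\leftarrow r$.
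2. Begin a *stage* with $g\leftarrow2^h\epsilon$. If $K<s$, set $S\leftarrow[K]$ and $\theta\leftarrow-\infty$, and skip line 3.
3. Measure $A$ to radius $g$. Let $S$ be the $s$ arms of $A$ with the largest estimates, and let $\theta$ be the smallest estimate in $S$. Set $A\leftarrow\{j\in A:\hat\mu_j\ge\theta-3g\}$.
4. Measure $S$ to radius $\epsilon$.
5. While some $j\in U$ is clear, remove it from $U$ and record the *claim* "$\mu_j>\mu_k$" with *margin* $\hat\mu_j-\hat\mu_k$ for every $k\in U$. Then propose to $a_j$ and wait until rejected.
6. If $h\ge1$ and $\max_{j\in U}\hat\mu_j\le\theta+4g$, set $h\leftarrow\lfloor2h/3\rfloor$ and return to line 2. Otherwise abort the survey for everybody.

The survey *succeeds* as soon as all agents are holders, and returns the held matching. Each agent has at most $J=\min\{r+1,\,2+\log_{3/2}r\}$ stages.

**Scheduling.** Time is divided into *frames* of $s$ rounds. Proposals and rejections are bookkeeping steps, carried out between frames in a fixed order.

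Measuring a set $B$ consists of $\lambda/w^2$ consecutive *sweeps*, each of which samples every arm of $B$ once. A sweep takes $\lceil|B|/s\rceil$ frames. The learner requests $s$ arms in each of them, except possibly fewer in the last.

**Lemma 4.1.** *The requests of a frame can be served in its $s$ rounds so that, in each round, a learner visits at most one arm and $a_j$ has at most $c_j$ visitors.*

*Proof.* Arm $a_j$ receives at most $N\le sc_j$ requests. Divide them among $c_j$ copies of the arm, with at most $s$ per copy. The bipartite graph of requests then has maximum degree at most $s$. By König's theorem its edges split into $s$ matchings, one for each round. □

The seats of $a_j$ are numbered $1,\dots,c_j$. A newly held agent takes a vacant seat, or the seat of the holder she ousts, and keeps that number until she is rejected. Successive visits to $a_j$ use its seats in cyclic order, so visitors in the same round use different seats.

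A holder selects her own arm unless a visitor is using her seat, in which case she is *displaced*. Displaced holders, and learners with no visit in that round, are sent to unused seats. These exist because $N\le C$. Thus no collision occurs.

Call the survey *accurate* if every measurement errs by less than its radius. There are at most $2NK(r+1)$ single-arm measurements. By Hoeffding's inequality, given the earlier epochs, the survey is inaccurate with probability at most $\delta_r$.

**Lemma 4.2.** *In an accurate survey the following hold.*

*(a) A claim "$\mu_j>\mu_k$" with margin $x$ satisfies $2\epsilon\le x/2\le\mu_j-\mu_k\le3x/2$. Every holder holds a high arm, and every other agent $p_i$ has $\bar m(i)\in U$.*

*(b) If a stage of $p_i$ with radius $g$ is followed by another stage, every arm in the updated set $A$ has mean at least $\mu_i^*-9g$.*

*(c) If the survey aborts, then $\Delta\le6\epsilon$.*

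*(d) If the survey succeeds, it returns $\bar m$, and $\Delta\ge2\epsilon$.*

*Proof.* (a) The margin is at least $4\epsilon$ and errs by at most $w_j+w_k\le x/2$. So all claims are true, proposals follow the true order, and (D1) applies.

For (b) and (c), we first show that after line 4,
$$\hat\mu_k+2w_k\le\theta+2g\qquad\text{for every }k\notin S.\tag{3}$$
This is vacuous if $K<s$. Otherwise let $\nu$ be the agent's $s$-th largest mean.

If $A$ contains her best $s$ arms before line 3, then $|\theta-\nu|\le g$. Each of these arms has an estimate at least $\nu-g\ge\theta-2g$, so it remains in $A$. By induction, $|\theta-\nu|\le g$ in every stage.

An arm $k\notin S$ measured in the current stage has $\hat\mu_k\le\theta$ and $w_k=g$. An arm dropped in an earlier stage, with parameters $\theta'$ and $g'$, has
$$\hat\mu_k+2w_k<\theta'-g'\le\nu\le\theta+g.$$
This proves (3).

(b) We have $\bar m(i)\in U$. If this arm is in $S$, the test in line 6 gives $\mu_i^*\le\theta+5g$. Otherwise (3) gives the same bound. Every arm kept in line 3 has mean at least $\theta-4g$.

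(c) Suppose $p_i$ aborts, and let $j\in U$ have the largest estimate.

If $\hat\mu_j\le\theta+4g$, then $K\ge s$ and $h=0$. As in (b), $\mu_i^*\le\theta+5\epsilon\le\nu+6\epsilon$. Her $s$-th arm is low because $s>\rho$, so $\Delta\le6\epsilon$.

If $\hat\mu_j>\theta+4g$, then (3) shows that $j\in S$ and that $\hat\mu_j-2w_j>\hat\mu_k+2w_k$ for every $k\notin S$. Since $j$ is not clear, another arm of $U\cap S$ has an estimate above $\hat\mu_j-4\epsilon$. Hence two arms of $U$ have means above $\hat\mu_j-5\epsilon$, while no arm of $U$ has mean above $\hat\mu_j+\epsilon$. The two best means in $U$ therefore differ by at most $6\epsilon$. The best arm of $U$ is high, so $\Delta\le6\epsilon$.

(d) The output is $\bar m$ by (D1). An agent's claims then compare exactly those pairs of arms that contain a high arm. By (a), $\Delta\ge2\epsilon$. □

A chain of rejections can make agents learn one after another, so the survey may be long. The next lemma shows that each agent's loss is nevertheless small. Put
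$$B_r=\lambda_r\big(\rho\,4^r\log(r+1)+K2^r\big).$$

**Lemma 4.3.** *Every survey lasts $O(N^2K(r+1)\lambda4^r)$ rounds. In an accurate survey, each agent's total loss is $O(B_r)$.*

*Proof.* An agent makes at most $W=2J\lambda4^r$ sweeps, each lasting at most $K+s$ rounds. Every frame has a learner. The length is thus at most $NW(K+s)$, and $s\le3N$ gives the first assertion.

Now assume accuracy and split the loss of $p_i$ into three parts.

*Visits in line 3.* These cost at most $K\lambda$ in the first stage. Consider a stage with $h'=\lfloor2h/3\rfloor$ that follows a stage with $h\ge1$. By Lemma 4.2(b) and $h'\ge(2h-2)/3$, its visits cost at most
$$K\frac{\lambda}{(2^{h'}\epsilon)^2}\cdot9\cdot2^h\epsilon\le9K\lambda2^r\,2^{(4-h)/3}.$$
The values of $h$ are distinct, so the total is $O(K\lambda2^r)$.

*Other rounds as a learner.* A sweep in line 3 has fewer than $s$ rounds without a visit. A sweep in line 4 lasts $s$ rounds. Together these cost at most $sW$.

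*Rounds as a holder.* By Lemma 4.2(a), she loses nothing unless displaced. Her time as a holder consists of $q$ *stays*, each an interval spent at one arm. The means of her successive arms fall by at least $2\epsilon$, so $q\le1+1/(2\epsilon)\le W$. If her arm receives $V$ visits during a stay, the cyclic rule displaces her at most $1+V/c_{\min}$ times in that stay.

Fix another agent $p_\ell$. The sweeps of $p_\ell$ and the stays of $p_i$ are two families of disjoint intervals, so at most $W+q$ sweep–stay pairs overlap. In each such pair, $p_\ell$ visits the arm of that stay at most once. Summing over $\ell$, the number of displacements is at most
$$q+\frac{N(W+q)}{c_{\min}}\le3\rho W.$$

Since $J=O(\log(r+1))$, the three parts sum to $O(B_r)$. □

### 4.2 The Audit

Suppose the survey returns $m$. Every arm occurs in some claim of $p_i$, because her first proposal is compared with all other arms. Let $d_{i,k}$ be the largest integer power of two not exceeding the smallest margin among her claims involving $a_k$. Then $4\epsilon\le d_{i,k}\le1$.

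An audit with parameter $\Lambda$ treats the pairs $(i,k)$ one at a time. Agent $p_i$ selects $a_k$ for $64\Lambda/d_{i,k}^2$ rounds, while the others follow $m$.

There is one exception. If $k\ne m(i)$ and $a_k$ is full in $m$, then in each of these rounds one occupant of $a_k$ moves to $m(i)$. The occupants take this duty in cyclic order throughout the audit.

Let $y_{i,k}$ be the average of the samples for $(i,k)$. The audit passes if every claim "$\mu_{i,j}>\mu_{i,k}$" satisfies
$$y_{i,j}-y_{i,k}\ge\tfrac14\max\{d_{i,j},d_{i,k}\}.\tag{4}$$

**Lemma 4.4.** *Condition on a successful survey in epoch $r$.*

*(a) An audit lasts at most $4NK4^r\Lambda$ rounds. The parameters of this epoch's audits begun by time $T$ sum to at most $\lambda+4\log_2T$.*

*(b) If the survey was accurate, an audit costs $p_i$ at most $576\Lambda H_i$, and the probability that any audit of the epoch fails is at most $\delta_r$.*

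*(c) If $m\ne\bar m$, the expected number of rounds spent playing $m$ between audits is at most $1$.*

*Proof.* (a) The length bound follows from $d_{i,k}\ge4\epsilon$. If audit $u\ge1$ has begun by time $T$, then $2^{\Lambda_{u-1}}\le T$. Hence $\Lambda_0+\dots+\Lambda_u\le4\Lambda_{u-1}\le4\log_2T$.

(b) By Lemma 4.2, $m=\bar m$ and each margin is at least $2/3$ of the true difference. Thus $d_{\ell,k}\ge\Delta_{\ell,k}/3$, and the pair $(\ell,k)$ takes at most $576\Lambda/\Delta_{\ell,k}^2$ rounds.

The visits made by $p_i$ therefore cost her at most $576\Lambda\sum_{k\text{ low}}1/\Delta_{i,k}$. She makes room for others only if her arm is full, and then at most
$$1+\frac{576\Lambda}{\bar c_i}\sum_{\ell:\bar m(\ell)\ne\bar m(i)}\Delta_{\ell,\bar m(i)}^{-2}$$
times. These two bounds give the stated cost.

By Hoeffding's inequality,
$$\mathbb P\big(|y_{i,k}-\mu_{i,k}|\ge d_{i,k}/8\big)\le2e^{-2\Lambda}.\tag{5}$$
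Each claim has true difference at least $\frac12\max\{d_{i,j},d_{i,k}\}$. So (4) holds unless one of the events in (5) occurs. A union bound over pairs and audits gives $\sum_u2NKe^{-2\Lambda_u}\le\delta_r$.

(c) By (D1), some claim is false. It can satisfy (4) only if the event in (5) occurs for one of its two arms. The expected number of rounds is therefore at most $\sum_u4e^{-2\Lambda_u}2^{\Lambda_u}\le1$, since $\lambda\ge4$. □

**Theorem 4.5.** *Centralized SSDA satisfies $\bar R_{T,i}=O(H_i\log T+F)$ for every agent and every $T\ge2$.*

*Proof.* First consider epochs with an inaccurate survey. By Lemmas 4.3 and 4.4(a,c), such an epoch has conditional expected loss $O(N^2K(r+1)\lambda_r4^r\log T)$ up to time $T$. Multiplying by $\delta_r$ and summing over $r$ gives
$$O\Big(\sum_rr^34^re^{-4r}\log T\Big)=O(\log T).$$

An accurate survey costs $O(B_r)$. If it succeeds, playing $m=\bar m$ costs nothing, and the audits cost $O(H_i\lambda_r+H_i\log T)$. In that case $\Delta\ge2\epsilon$, so (1) gives $H_i\lambda_r=O(B_r)$.

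An epoch with an accurate, successful survey is the last epoch with conditional probability at least $1-\delta_r\ge1/2$. The expected number of such epochs is thus at most two. Therefore
$$\bar R_{T,i}=O\Big(H_i\log T+\sum_r\mathbb P(\text{epoch }r\text{ begins})\,B_r\Big).$$

Let $r_*$ be the least $r$ with $6\cdot2^{-r}<\Delta$, so that $2^{r_*}\le12/\Delta$. The terms with $r\le r_*$ sum to $O(B_{r_*})=O(F)$.

By Lemmas 4.2(c) and 4.4(b), an epoch $r\ge r_*$ ends with conditional probability at most $2\delta_r$. The remaining terms are therefore at most $\sum_{r>r_*}2\delta_{r-1}B_r=O(1)$. □

## 5 DECENTRALIZED CASE

### 5.1 Algorithm

Each agent runs a copy of the platform, with all ties in its choices broken by a fixed rule. To keep the copies identical, she announces the following information.

- **(M1)** After line 3, the sets $S$ and $A$. This takes $2K$ bits.
- **(M2)** After line 4, the arms she would propose to in line 5 if each rejected her, and the decision she would then take in line 6. By (D2) the list can be cut after $\rho$ entries, so $\rho\lceil\log_2(K+1)\rceil+1$ bits suffice.
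- **(M3)** After a successful survey, the numbers $d_{i,k}$. This takes $Kr$ bits.
- **(M4)** After an audit, one bit saying whether all her claims satisfy (4).

She can compute these from her own rewards, and they determine every action of the platform. She sends them by selecting arms.

**Lemma 5.1.** *(a) In two rounds, all agents can each broadcast one bit.*

*(b) Let $K\ge s$. In any round of a frame, any set of agents who are neither holders nor visitors can each broadcast one bit. This causes no collision and no additional displacement.*

*Proof.* (a) Fix an assignment of agents to home arms that respects the capacities. In the first round, the residents of $a_1$ stay home. Every other agent stays home to send 0 and selects $a_1$ to send 1. A sender's home is selected only by its residents, so she is seen matched there exactly when her bit is 0. In the second round, the residents of $a_1$ send in the same way using $a_2$, and everybody else stays home.

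(b) First reserve the seats of visitors and undisplaced holders. Then reserve for each sender two seats at different arms. Before any sender's turn, at most $2(N-1)<2\rho c_{\min}$ seats are reserved. So at most $2\rho-1\le K-2$ arms are exhausted, and her two seats exist. Since $C>2N$, seats remain for all other agents. Each sender conveys her bit by choosing between her two arms. □

Messages (M3) and (M4) use part (a). If $K<s$, every agent has a single stage and all finish line 4 together. Then (M1) is not needed, and (M2) also uses part (a).

If $K\ge s$, an agent sends (M1) and (M2) by part (b), over a whole number of frames. During these frames she is neither a learner nor a holder, and the others carry on.

### 5.2 Regret Analysis

**Theorem 5.2 (Main theorem).** *For arbitrary arm rankings and capacities with $N\le C$, decentralized SSDA satisfies, for every agent $p_i$ and every $T\ge2$,*
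$$\underline R_{T,i}\le\bar R_{T,i}=O(H_i\log T+F)=O\left(\left(\frac{(N-\bar c_i)^+}{\bar c_i\,\Delta^2}+\frac K\Delta\right)\log T+F\right).$$

*Proof.* Lemma 4.2 and the loss estimates in Lemma 4.3 do not depend on when an agent begins her measurements. They therefore remain valid when she pauses to send a message. It remains to count the rounds used for messages.

In one survey, an agent spends
$$O\big((r+1)(K+\rho\lambda)\big)=O(B_r)$$
rounds on (M1)–(M3). This count includes all joint broadcasts. By Lemma 5.1(b), the remaining messages of other agents cost her nothing.

Every frame now has a learner or a sender. The survey is thus lengthened by $O(N(r+1)(K+\rho\lambda))$ rounds, and both bounds of Lemma 4.3 persist.

Message (M4) adds two rounds to each audit, which changes only the constants in Lemma 4.4. The proof of Theorem 4.5 now applies, and (1) gives the last expression. □

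By (1), an agent whose stable arm has a vacancy has no $\log T/\Delta^2$ term at all.

## 6 LOWER BOUNDS

Both lower bounds hold even for centralized policies. Rewards are Bernoulli, and all arms share one ranking of the agents. The stable matching is then unique: agents, in ranking order, take their best arm that still has a seat. We write $R_{T,i}$ for the common value of the two regrets.

### 6.1 The Capacity of the Agent's Own Arm

Fix the ranking $p_1\succ\dots\succ p_N$. A policy is *consistent* if, on every Bernoulli instance in which each agent's means are distinct, $(R_{T,i})^+=o(T^\alpha)$ for all $i$ and all $\alpha>0$. SSDA is consistent.

**Theorem 6.1.** *Fix any capacities with $N\le C$, any arm $a_j$, any $\Delta\in(0,1/8]$ and any consistent policy. There are an instance with gap $\Delta$ and an agent $p_i$ with stable arm $a_j$ such that*
$$\limsup_{T\to\infty}\frac{R_{T,i}}{\log T}\ge\frac1{192}\left(\frac{(N-c_j)^+}{c_j\Delta^2}+\frac K\Delta\right).$$

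*Proof.* We use instances in which the agents' first choices respect the capacities, and so form the stable matching. Unspecified means are distinct numbers in $(0,1/4]$.

Suppose $p_\ell$ has best mean $\frac12+\Delta$ and all other means at most $\frac12$. Suppose also that $\mu_{\ell,k}\in[\frac12-\Delta,\frac12]$, and that $a_k$ is not the first choice of any agent ranked above her. Raising $\mu_{\ell,k}$ to $\frac12+2\Delta$ makes $a_k$ her stable arm.

Let $n_{\ell,k}$ count her matches with $a_k$, and let primes refer to the raised instance. Then
$$R_{T,\ell}\ge\Delta\,\mathbb En_{\ell,k},\qquad R'_{T,\ell}\ge\Delta\,\mathbb E'(T-n_{\ell,k}).$$
Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence between the laws of the two histories is at most $48\Delta^2\,\mathbb En_{\ell,k}$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [10, Theorem 14.2]. With $E=\{n_{\ell,k}>T/2\}$ it gives
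$$R_{T,\ell}+R'_{T,\ell}\ge\frac{\Delta T}4\exp(-48\Delta^2\,\mathbb En_{\ell,k}).$$
Consistency now implies
$$\liminf_{T\to\infty}\frac{\mathbb En_{\ell,k}}{\log T}\ge\frac1{48\Delta^2}.\tag{6}$$

*First instance, for $c_j<N$.* The last $c_j$ agents have mean $3/4$ at $a_j$. Every other agent has mean $\frac12+\Delta$ at a first choice different from $a_j$, and mean $\frac12$ at $a_j$. This is possible because $N-c_j\le C-c_j$.

Each match of one of these $N-c_j$ agents with $a_j$ keeps one of the last $c_j$ agents out, at a cost of at least $1/2$. By (6), one of the last $c_j$ agents has $\limsup R_{T,i}/\log T\ge(N-c_j)/(96c_j\Delta^2)$.

*Second instance.* Agent $p_1$ has mean $\frac12+\Delta$ at $a_j$. Her other means are distinct numbers in $[\frac12-\Delta,\frac12]$, the largest being $\frac12$. Every other agent has mean $3/4$ at her first choice. By (6), $\liminf R_{T,1}/\log T\ge(K-1)/(48\Delta)\ge K/(96\Delta)$.

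The larger of the two bounds is at least their average. □

### 6.2 The Capacities of the Other Arms

One might hope to replace $c_{\min}$ by $\bar c_i$ in $F$ as well. The next theorem rules this out for all policies, consistent or not.

**Theorem 6.2.** *For every integer $L\ge6$ there is a market with $N=C=\Theta(L^22^L)$ and $c_{\min}=1$ that has the following property. For every $0<\Delta\le1/(2400L^{3/2})$ and every policy, there are an instance with gap at least $\Delta$ and an agent with $\bar c_i\ge3N/8$ such that*
$$R_{T,i}=\Omega\left(\frac N{\Delta^2\log^6N}\right)\qquad\text{for all }T\ge N/\Delta^2 .$$

For $\Delta=1/N$ and $T=N^3$, this regret is $\tilde\Omega(N^3)$, whereas $H_i\log T=\tilde O(N^2)$ and $F=\tilde O(N^3)$. So $F$ dominates here and is tight up to logarithms.

In the construction, hidden chains through the small arms decide which of two large arms has room for a waiting group.

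*Proof.* **The market.** Let $G=32L2^L$. The arms are:

- two large arms $Y_0,Y_1$, each of capacity $(3L+1)G$;
- one arm $Z$ of capacity $G$;
- for each *chain* $\gamma\in[G]$, unit-capacity arms $x(\gamma,l,b)$ with $l\in[L]$ and $b\in\{0,1\}$, omitting $x(\gamma,1,1)$.

The agents form $L$ layers, each consisting of $4G$ pairs $(v_0,v_1)$, and two groups $Q_0,Q_1$ of $G$ agents each. The common ranking lists layers $1,\dots,L$ in order and then the two groups. Thus $N=C=(8L+2)G$, and each large arm has at least $3N/8$ seats.

By default, $v_b$ has mean $\frac12+\Delta$ at $Y_b$, mean $\frac12$ at every unit arm, and mean 0 elsewhere. An agent of $Q_b$ has mean 1 at $Y_b$, mean $\frac12$ at $Z$, and mean 0 elsewhere.

Draw a uniform bit $\omega$. Given $\omega$, draw independently for each chain uniform bits $\sigma_{\gamma,1},\dots,\sigma_{\gamma,L-1}$ with parity $\omega$. Independently, draw for each layer a uniform injection $\phi_l$ from the chains to its pairs.

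Call $(\gamma,l)$ a *link*, and call the pair $\phi_l(\gamma)$ *selected*. In this pair, raise the mean of $v_b$ to $\frac12+3\Delta$ at $x(\gamma,l,b)$ and to $\frac12+2\Delta$ at $x(\gamma,l+1,b\oplus\sigma_{\gamma,l})$, whenever these arms exist.

**The stable matching.** Put $f_l=\sigma_{\gamma,1}\oplus\dots\oplus\sigma_{\gamma,l-1}$, with $f_1=0$. By induction, when layer $l$ chooses, the only free arm of chain $\gamma$ at level $l$ is $x(\gamma,l,f_l)$. Indeed, in the selected pair $v_{f_l}$ takes this arm. If $l<L$, her partner takes $x(\gamma,l+1,1\oplus f_{l+1})$.

In the last layer $f_L=\omega$, and the partner goes to $Y_{1-\omega}$. The unselected pairs use $3LG$ seats of each large arm. Hence $Y_{1-\omega}$ is full before the groups choose, $Q_\omega$ gets $Y_\omega$, and $Q_{1-\omega}$ gets $Z$. The gap is at least $\Delta$.

Call an agent *anchored* if she belongs to an unselected pair or to $Q_\omega$. Her stable arm is large and is her first choice, so her regret never decreases. Call an agent *left out* in a round if she is unmatched or matched with $Z$. An anchored agent loses at least $1/2$ when left out. The arms other than $Z$ have $N-G$ seats, so at least $G$ agents are left out in every round.

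Set
$$\eta=\frac1{32L},\qquad n=\Big\lfloor\frac{\eta^2}{5400L\Delta^2}\Big\rfloor\ge1,\qquad T_0=2^Ln\le\frac N{\Delta^2}.$$
We show that in each round $t\le T_0$, the $G$ highest-ranked left-out agents include at least $3G/8$ anchored agents in expectation.

**A nearby experiment.** Draw the rewards in advance, as one sequence for each agent and arm, read in order of their matches. A link raises at most four means. Let $P'$ be the joint law of the first $n$ entries of those sequences, and let $P$ be the law of equally many fair bits.

Under $P$, the variable $\log(P'/P)$ is a sum of at most $4n$ independent terms $\log(1\pm2a)$ with $a\le3\Delta$. Each term has mean at least $-27\Delta^2$ and range at most $15\Delta$. Since $108n\Delta^2\le\eta/2$, Hoeffding's inequality gives
$$P\big(P'/P<1-\eta\big)\le\exp\Big(-\frac{\eta^2}{1800n\Delta^2}\Big)\le e^{-3L}.$$
So the measure $((1-\eta)P-P')^+$ has mass $\xi\le e^{-3L}$, and $(P'-(1-\eta)P)^+$ has mass $\eta+\xi$. Let $P''$ be the normalization of the latter. The mixture $(1-\eta)P+\eta P''$ is at total variation distance $\xi$ from $P'$.

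Replace $P'$ by this mixture for every link. That is, each link independently *leaks* with probability $\eta$. Its initial entries follow $P''$ if it leaks and are fair bits otherwise. The whole experiment changes by at most $LGe^{-3L}\le1/32$ in total variation.

**An oracle.** In the new experiment, we add messages from an oracle to the history. To *expose* a link $(\gamma,l)$, the oracle announces $\phi_l(\gamma)$ and, if $l<L$, the bit $\sigma_{\gamma,l}$. It exposes all leaking links at the start.

Whenever an agent of layer $l$ completes her $n$-th match with a particular unit arm of chain $\gamma$, the oracle performs a *test*. It says whether her pair is $\phi_l(\gamma)$, and if so exposes that link. Simultaneous tests are answered in a fixed order. A unit arm causes at most $T_0/n=2^L$ tests by time $T_0$, so each chain has at most $2L2^L=G/16$ tests.

While a link is unexposed, every reward read from its raised sequences is a fair bit, exactly as under the default means. A given history therefore has the same likelihood under all values of $(\omega,\sigma,\phi)$ that agree with the oracle's messages. The posterior is thus the prior restricted to those values.

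Consider an unexposed link $(\gamma,l)$. Given the history and the other values of $\phi_l$, the pair $\phi_l(\gamma)$ is uniform over at least $4G-G-G/16\ge2G$ pairs. This has two consequences.

1. Each test exposes a new link with conditional probability at most $1/(2G)$.
2. A pair not announced as selected is unselected with conditional probability at least $1/2$.

Within one chain, the bounds on the conditional probabilities of exposure, over all leaks and tests, sum to at most $L\eta+(G/16)/(2G)=1/16$. The expected total number of exposed links is therefore at most $G/16$.

A union bound over sets of $L-1$ leaks and tests shows that a given chain has at least $L-1$ exposed links with probability at most $16^{-(L-1)}$. Also $G\,16^{-(L-1)}=512L\,8^{-L}\le1/16$. So, with probability at least $15/16$, every chain still has an unannounced bit before round $t$. On this event $\omega$ is conditionally uniform, and each agent of $Q_0\cup Q_1$ is anchored with conditional probability $1/2$.

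**Conclusion.** The left-out agents of round $t$ are determined by the history and the policy's own randomness. Each exposed link names two agents. So the expected number of anchored agents among the first $G$ left-out agents is at least
$$\frac12\Big(\frac{15G}{16}-\frac{2G}{16}\Big)=\frac{13G}{32}.$$
Returning to the true experiment loses at most $G/32$, which leaves $3G/8$.

Summing over $t\le T_0$, the anchored agents have expected total regret at least $3GT_0/16$. Hence some instance has an anchored agent with
$$R_{T_0,i}\ge\frac{3GT_0}{16N}=\Omega\Big(\frac{2^L}{L^4\Delta^2}\Big)=\Omega\Big(\frac N{\Delta^2\log^6N}\Big).$$
Her regret does not decrease after $T_0$. □

## 7 CONCLUSIONS

### 7.1 Contributions

In the model of [15], we have replaced an exponential, $\log^2T$ bound on agent-pessimal regret by a polynomial, $\log T$ bound on agent-optimal regret. For every capacity vector, the best worst-case coefficient of $\log T$ for an agent with stable arm $a_j$ is
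$$\Theta\left(\frac{(N-c_j)^+}{c_j\Delta^2}+\frac K\Delta\right).$$

Two limits remain. Theorem 6.2 shows that $F$ is nearly tight on one family of markets, but does not determine the best horizon-free term for every capacity vector. Also, SSDA asks for more coordination than MOCA-UCB, since agents must give up their seats in turn. We make no claim about incentives.

### 7.2 Why Capacities Change the Problem

Splitting each arm into unit seats preserves stable matchings, but hides the fact that a sample from one seat informs an agent about all seats of that arm. This fact lets $c$ occupants share the cost of each outsider's exploration, and Theorem 6.1 shows that they can gain no more than this factor of order $c$.

Sharing requires knowing who the occupants are. By Theorem 6.2, that information can be hidden in the smallest arms of the market. This is why the two terms of the regret depend on different capacities.
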